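# Computational Limits of Quantile Regression with Bracketed Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beresteanu and Sasaki propose the set of best linear predictors as an easier outer approximation to the identified set of a linear quantile regression with interval outcomes. We determine how far its worst-case accuracy can be improved in the following model. The outcome lies in $[0,1]$, has a conditional density bounded below, and is reported in brackets of fixed width $\delta=1/J$, with $J\ge9$ odd. The $p$ coefficients are bounded, the covariates are bounded in $\ell_1$ norm, and the sample size is $n=p^\alpha$ with $p\to\infty$. For every $\alpha>1$ the minimax error is $\delta/2$, whereas the outer set can err by order $\sqrt\delta$. For $1<\alpha<3/2$, no polynomial-time estimator improves on that order, provided that a conjecture of Feldman, Perkins and Vempala holds. For $\alpha>3/2$, we construct a polynomial-time estimator with error $\delta/2$. For procedures that use polynomially many moments, each known to within $n^{-1/2}$, the same transition occurs at $\alpha=3$, and no conjecture is needed.

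**Keywords**: Partial Identification, Interval Data, Quantile Regression, Computational Lower Bounds.

**JEL Codes**: C21, C63.

## 1 Introduction

Surveys often record income, house values and willingness to pay only in brackets. Beresteanu and Sasaki (2017) describe what such data reveal about a linear quantile regression by a system of conditional moment inequalities. Their inference procedure for this system uses a number of instruments that is exponential in the number $p$ of covariates. They therefore also propose an outer set, the set of best linear predictors, which collects the ordinary quantile regressions of all imputations of the outcome. The widely used regression of bracket midpoints is one of its points.

This paper asks how much accuracy the outer set gives up, and whether any tractable method can recover it. We take $J=1/\delta$ equal brackets of $[0,1]$, with $J\ge9$ odd, and a correctly specified model whose conditional density is bounded below. The coefficients are bounded and the covariates are bounded in $\ell_1$ norm. The table gives the best attainable worst-case root mean squared error of the fitted quantile when $n=p^\alpha$, $p\to\infty$, and $\delta$ is fixed.

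| | $1<\alpha<3/2$ | $3/2<\alpha<3$ | $\alpha>3$ |
|---|---|---|---|
| All estimators | $\delta/2$ | $\delta/2$ | $\delta/2$ |
| Polynomial time | order $\sqrt\delta$ † | $\delta/2$ | $\delta/2$ |
| Polynomially many moments | order $\sqrt\delta$ | order $\sqrt\delta$ | $\delta/2$ |

† The lower bound in this cell rests on a complexity conjecture (Assumption 3.1). Everything else is unconditional.

Section 2 shows that every point of the identified set errs by at most $\delta$, and every point of the outer set by at most a constant times $\sqrt\delta$. Section 3 constructs an example in which the first two moments of the covariates are the same in every bracket, although the conditional quantile varies over about $\sqrt J$ brackets. The example defeats every convex loss and gives both lower bounds of order $\sqrt\delta$. Section 4 shows that third moments cannot be hidden in this way, and uses cubic instruments to attain the error $\delta/2$.

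**Literature:** Our results connect two lines of work. The first concerns regression with interval outcomes, including Manski and Tamer (2002), Beresteanu and Molinari (2008), and Chandrasekhar et al. (2012). These papers study identification and inference in fixed dimension. Kalavasis et al. (2026) give efficient algorithms for coarsened data under Gaussian models. We know of no earlier computational lower bound in terms of the bracket width for quantile regression.

The second concerns gaps between statistical and computational limits. The closest in spirit is Diakonikolas et al. (2026), who give statistical query evidence that median regression cannot be efficiently improved when responses are contaminated. Here no observation is contaminated, and bracketing alone creates the gap. The exponent $3/2$ appears for agnostic learning of halfspaces in Daniely, Linial and Shalev-Shwartz (2013) and for tensor completion in Barak and Moitra (2016).

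The new ingredients are the example (Lemma 3.1) and the cubic inequality (Lemma 4.1). The hardness conjecture and the hypercontractivity argument are from Feldman, Perkins and Vempala (2015). Our estimator is a form of multicalibration (Hébert-Johnson et al., 2018), obtained by approachability (Blackwell, 1956) with a Rademacher potential (Rakhlin, Shamir and Sridharan, 2012). It uses a version of the refutation theorem of Abascal, Guruswami and Kothari (2021).

**Notations and definitions:** Fix a rational $\tau\in(0,1)$ and let $\bar\tau=\min\{\tau,1-\tau\}$. Fix also $\lambda\in(0,\bar\tau]$, $L\ge2$, and an odd integer $J\ge9$. Let $\delta=1/J$ and $t_j=j\delta$. The brackets are $B_j=[t_{j-1},t_j]$, with midpoints $m_j$, for $j=1,\dots,J$. The parameter space is $\Theta=[-1,1]^p$, and $\rho_\tau(v)=v(\tau-1[v<0])$.

We write $e_a$ for a coordinate vector, $\mathrm U(B)$ for the uniform law on an interval $B$, and $\epsilon_1,\epsilon_2,\dots$ for independent uniform signs. All limits are taken as $p\to\infty$ with $n=\lceil p^\alpha\rceil$ and with $\tau,\lambda,L,J,\alpha$ fixed. The constant $C$ and the notation $O(\cdot)$ may depend on these five numbers.

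## 2 The Identified Set and the Outer Set

**Assumption 2.1 (Data).** *The vectors $(x_i,y_i^*)$, $i\le n$, are independent copies of $(x,y^*)$, and the following hold.*

1. *The first coordinate of $x\in\mathbb R^p$ equals one, and $\|x\|_1\le L$.*
2. *Given $x$, the outcome $y^*$ lies in $[0,1]$ and has a density of at least $\lambda$ there.*
3. *For some $\theta_0\in\Theta$, the conditional distribution function satisfies $F(x'\theta_0\mid x)=\tau$.*
4. *Only $x$ and the bracket $Y$ containing $y^*$ are observed.*

The first condition allows, for example, a fixed number of categorical regressors with arbitrarily many levels. Write $g=x'\theta_0\in(0,1)$. The error of a vector $\theta$ is
$$D(\theta)=\big(E(x'\theta-g)^2\big)^{1/2}.$$
The *risk* of an estimator $\hat\theta$ is $\limsup_{p}\sup E\,D(\hat\theta)$, where the supremum is over the distributions satisfying Assumption 2.1.

We consider two restricted classes, and allow randomization in both.

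- A *polynomial-time estimator* runs in time polynomial in the length of its input. For this purpose the covariates are rational numbers.
- A *moment procedure* adaptively chooses polynomially many functions $\psi(x,Y)\in[-1,1]$. For each it receives a number within $n^{-1/2}$ of $E\psi$. Its computation is unrestricted, and its risk is evaluated at the least favorable admissible answers.

The second class is the statistical query model of Kearns (1998). It describes methods that rely only on each sample moment being accurate to sampling precision.

The identified set $\Theta_0$ of Beresteanu and Sasaki is described by the inequalities
$$P\big(Y\subset(-\infty,x'\theta]\mid x\big)\le\tau\le P\big(Y\cap(-\infty,x'\theta]\ne\emptyset\mid x\big)\quad\text{a.s.}\tag{2.1}$$
Their outer set $\Theta_0^*$ consists of the minimizers over $\Theta$ of $E\rho_\tau(y-x'\theta)$, as $y$ ranges over the selections of $Y$. Its sample version $\hat\Theta_0^*$ consists of the minimizers of $\sum_i\rho_\tau(y_i-x_i'\theta)$ for all choices $y_i\in Y_i$.

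**Theorem 2.1 (Identification).** *Under Assumption 2.1, every $\theta\in\Theta_0$ satisfies $|x'\theta-g|\le\delta$ a.s. Every estimator and every moment procedure has risk at least $\delta/2$.*

**Proof.** If $g<t_j<x'\theta$, the left side of (2.1) is at least $F(t_j\mid x)>\tau$. If $x'\theta<t_j<g$, the right side is at most $F(t_j\mid x)<\tau$. Hence none of $t_0,\dots,t_J$ lies strictly between $g$ and $x'\theta$, which gives the first claim.

For the second, let $x=e_1$ and take any $g\in(0,\delta)$. Let $y^*$ have law $\lambda\mathrm U([0,1])+(1-\lambda)\mu$, where $\mu$ has a density on $B_1$ and
$$\mu([0,g])=\frac{\tau-\lambda g}{1-\lambda}\in[0,1].$$
The $\tau$-th quantile is $g$, and the law of $Y$ does not depend on $g$. Taking $g$ near $0$ and near $\delta$ proves the claim. ∎

We will use a standard bound. Since $E\sup_{\theta\in\Theta}\sum_i\epsilon_ix_i'\theta=E\|\sum_i\epsilon_ix_i\|_1\le L\sqrt{pn}$, symmetrization and contraction (Ledoux and Talagrand, 1991) give
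$$E\sup_{\theta\in\Theta}\Big(E\ell_\theta(x,y^*)-\frac1n\sum_i\ell_\theta(x_i,y_i^*)\Big)\le2KL\sqrt{p/n}\tag{2.2}$$
whenever $\ell_\theta(x,y)$ is, for each $(x,y)$, a $K$-Lipschitz function of $x'\theta\in[-L,L]$.

**Theorem 2.2 (Outer Set).** *Under Assumption 2.1,*
$$E\sup_{\theta\in\hat\Theta_0^*}D(\theta)^2\le\frac{3L}{\lambda}\Big(\delta+2L\sqrt{p/n}\Big).$$

**Proof.** Let $\ell_\theta(x,y)=\rho_\tau(y-x'\theta)-\rho_\tau(y-g)$. This function is 1-Lipschitz in $y$ and in $x'\theta$. For $|t|\le L$ we have
$$|F(t\mid x)-\tau|\ge\frac{\lambda|t-g|}{L+1}.$$
Inside $[0,1]$ this follows from the density bound, and outside it from $\bar\tau\ge\lambda$. Since $2(L+1)\le3L$,
$$E\ell_\theta(x,y^*)=E\int_g^{x'\theta}\big(F(t\mid x)-\tau\big)\,dt\ge\frac{\lambda}{3L}D(\theta)^2.\tag{2.3}$$
If $\theta\in\hat\Theta_0^*$, then $\sum_i\ell_\theta(x_i,y_i)\le0$ for some $y_i\in Y_i$. Thus $n^{-1}\sum_i\ell_\theta(x_i,y_i^*)\le\delta$, and (2.2) completes the proof. ∎

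Midpoint regression is a linear program. For $\alpha>1$ it is therefore a polynomial-time estimator with risk at most
$$\overline R=\sqrt{3L\delta/\lambda}.$$
Appendix B gives a moment procedure with the same guarantee.

## 3 Lower Bounds

Let $k$ be the largest even integer not exceeding $J/2$, and let $w=\delta/5$. Then $k\ge\max\{4,J/3\}$ and $wk\le1/10$. Our lower bound is
$$\underline R=w\sqrt k\ \ge\ \sqrt{\delta/75}.$$
It exceeds $\delta/2$ as soon as $J\ge17$. The ratio $\overline R/\underline R$ is at most $15\sqrt{L/\lambda}$, whatever the number of brackets.

### 3.1 The Example

For $u\in\{-1,1\}^k$ let $S=\sum_lu_l$. Call a finite measure on a cube *pairwise uniform* if every $u_l$ and every $u_lu_{l'}$ with $l\ne l'$ integrates to zero. For an exchangeable measure, this means that $S$ and $S^2-k$ integrate to zero. We build on the familiar fact that such a measure can keep $S$ bounded outside an event of probability about $1/k$.

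Let $\mu_0$ be the uniform law on the cube. Let $\mu_+$ be the exchangeable law under which $S=-k$ with probability $(k-4)/(k^2-4)$ and $S=2$ otherwise. Let $\mu_-$ be its image under $u\mapsto-u$. Direct calculation gives
$$\int S\,d\mu_\pm=\pm\frac{k}{k-2},\qquad\int S^2\,d\mu_\pm=k.\tag{3.1}$$
Put $\gamma=w(k-2)$ and define
$$\nu=\tfrac12\mu_0+\tfrac14\mu_++\tfrac14\mu_-,\qquad\nu_\pm=\big(\tfrac12\pm wS\big)\nu-\gamma\mu_\pm.$$
The measures $\nu_\pm$ are nonnegative, because $\frac12\pm wS\ge\frac25$, $\nu\ge\frac14\mu_\pm$ and $\gamma\le\frac1{10}$.

The intervals $I_+=(\frac12+2w,\frac12+\frac\delta2)$ and $I_-=(\frac12-\frac\delta2,\frac12-2w)$ both lie in the central bracket. Let $B^\tau=B_J$ if $\tau\le1/2$, and $B^\tau=B_1$ otherwise. Give $(u,y^*)$ the joint law
$$\begin{aligned}\bar\tau\big[\,&\nu\otimes\mathrm U([0,1])+\nu_+\otimes\mathrm U(B_J)+\nu_-\otimes\mathrm U(B_1)\\&+\gamma\mu_+\otimes\mathrm U(I_+)+\gamma\mu_-\otimes\mathrm U(I_-)\,\big]+(1-2\bar\tau)\,\nu\otimes\mathrm U(B^\tau).\end{aligned}\tag{3.2}$$

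**Lemma 3.1 (Hidden Quantile).** *Under (3.2), $u$ has law $\nu$. Given $u$, the outcome has density at least $\lambda$ and $\tau$-th quantile $g=\frac12+wS$. For every $j$, the law $Q_j$ of $u$ given $Y=B_j$ is pairwise uniform and has full support.*

**Proof.** The marginal law is $\nu$ because $\nu_++\nu_-+\gamma\mu_++\gamma\mu_-=\nu$. The first term of (3.2) gives a conditional density of at least $\bar\tau\ge\lambda$.

Since $g\in[\frac25,\frac35]$, it lies above $B_1$ and below $B_J$. On the support of $\mu_+$ we have $S\le2$, so $g$ lies below $I_+$. Likewise, $g$ lies above $I_-$ on the support of $\mu_-$. The mass of the event $y^*\le g$ at a point $u$ is therefore
$$\bar\tau\big[g\nu+\nu_-+\gamma\mu_-\big](u)+(1-2\bar\tau)1[\tau>\tfrac12]\,\nu(u).$$
The expression in square brackets is $(\frac12+wS)\nu+(\frac12-wS)\nu=\nu$, so this mass equals $\tau\nu(u)$.

By (3.1), $\nu$ and $\mu_++\mu_-$ are pairwise uniform. So are $\nu_\pm$, since the odd moments of $S$ vanish under $\nu$ and hence
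$$\int S\,d\nu_\pm=\pm\Big(wk-\frac{\gamma k}{k-2}\Big)=0,\qquad\int(S^2-k)\,d\nu_\pm=0.$$
Because $I_+$ and $I_-$ lie in the same bracket, each $Q_j$ is a nonnegative combination of $\nu$, $\nu_+$, $\nu_-$ and $\mu_++\mu_-$. The weight on $\nu$ is positive, which gives full support. ∎

We now place this law in a regression. Let $N=p-1$ and $s\in\{-1,1\}^N$. Draw distinct indices $\iota_1,\dots,\iota_k$ uniformly from $\{1,\dots,N\}$, independently of $(u,y^*)$. Put
$$\sigma_l=u_ls_{\iota_l},\qquad x=\Big(1,\ \frac1k\sum_l\sigma_le_{\iota_l}\Big),\qquad\theta_0=\big(\tfrac12,\ wk\,s\big).$$
Then $\|x\|_1=2$ and $x'\theta_0=\frac12+wS$. The law of $y^*$ given $(u,\iota)$ depends only on $S$, which is a function of $x$. Thus Assumption 2.1 holds. We denote this distribution by $P_s$.

For $\theta\in\mathbb R^p$, let $\hat s(\theta)$ be its vector of slopes, divided by $wk$ and truncated coordinatewise to $[-1,1]$. Let $\varrho(\theta)=\hat s(\theta)'s/N$.

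**Lemma 3.2 (Separation).** *Under $P_s$, every $\theta$ satisfies $D(\theta)\ge\underline R\,(1-\varrho(\theta))$.*

**Proof.** Write $\theta-\theta_0=(v_0,wk\,v)$, so that $x'\theta-g=v_0+w\sum_lu_ls_{\iota_l}v_{\iota_l}$. Since $\nu$ is pairwise uniform,
$$D(\theta)^2=v_0^2+w^2k\|v\|_2^2/N\ge\big(\underline R\,\|v\|_1/N\big)^2.$$
Finally, $\|v\|_1\ge\|\hat s(\theta)-s\|_1=N(1-\varrho(\theta))$. ∎

The error does not come only from the rare observations with $|S|=k$. Use $\nu\ge\mu_0/2$ and the inequality $E|\sum_l\epsilon_la_l|\ge\|a\|_2/\sqrt2$ of Szarek (1976). They give $E|x'\theta-g|\ge\underline R(1-\varrho(\theta))/\sqrt8$. The lower bounds in this section therefore also hold for mean absolute error, after division by $\sqrt8$.

**Theorem 3.1 (Convex Losses).** *Let $\ell(t,Y)$ be finite and convex in $t$. Under $P_s$, setting the slopes of $\theta$ to zero never increases $E\ell(x'\theta,Y)$. Every vector with zero slopes has error at least $\underline R$, and $\Theta_0^*$ contains such a vector.*

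**Proof.** Lemma 3.1 gives $E[x\mid Y]=e_1$, so the first claim is Jensen's inequality. Zero slopes give $\varrho=0$ in Lemma 3.2. For the last claim, take the check loss at the midpoint of $Y$. ∎

Theorems 2.1 and 3.1 together show that the outer set can extend about $\sqrt J$ times as far from the truth as the identified set. Smoothing the check function, or adding noise within brackets, still gives a convex loss and does not help.

### 3.2 Moment Procedures

**Theorem 3.2 (Lower Bound for Moments).** *If $\alpha<3$, every moment procedure has risk at least $\underline R$. This remains true if the procedure may request $\exp\big((p-1)^{(3-\alpha)/(2k)}\big)$ moments.*

**Proof.** Let $P_\circ$ make $\iota$, $\sigma$ and $Y$ independent, with $\sigma$ uniform and with the same marginals for $\iota$ and $Y$ as before. These marginals do not depend on $s$. For $T\subset\{1,\dots,k\}$ let $\kappa_T(Y)=E[\prod_{l\in T}u_l\mid Y]$. By Lemma 3.1, the likelihood ratio of $(\iota,\sigma,Y)$ is
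$$\frac{dP_s}{dP_\circ}=1+\sum_{|T|\ge3}\kappa_T(Y)\prod_{l\in T}\sigma_ls_{\iota_l}=1+\sum_{3\le|I|\le k}\Lambda_I\prod_{a\in I}s_a.$$
Here $I\subset\{1,\dots,N\}$, and $\Lambda_I=\kappa_T(Y)\prod_{l\in T}\sigma_l$ if $I=\{\iota_l:l\in T\}$ for some $T$. Otherwise $\Lambda_I=0$.

The $\Lambda_I$ are orthogonal under $P_\circ$, and $E_\circ\Lambda_I^2\le P(I\subset\{\iota_1,\dots,\iota_k\})\le(k/N)^3$. For a request $\psi$, the difference $\Delta(s)=E_s\psi-E_\circ\psi$ is a polynomial in $s$ of degree at most $k$, with coefficients $E_\circ[\psi\Lambda_I]$. Draw $s$ uniformly. Bessel's inequality gives $\|\Delta\|_2\le(k/N)^{3/2}$.

Bonami's inequality states that $\|\Delta\|_q\le(q-1)^{k/2}\|\Delta\|_2$ for such polynomials and $q\ge2$ (O'Donnell, 2014, Theorem 9.21). Take $q=2N^{(3-\alpha)/(2k)}$. For large $N$, Markov's inequality gives
$$P\big(|\Delta(s)|>n^{-1/2}\big)\le\big(Cq^{k/2}N^{-(3-\alpha)/2}\big)^q\le e^{-q}.$$

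Fix the procedure's internal randomness. Let $\theta^\circ$ be its output when every request is answered by $E_\circ\psi$. Neither these requests nor $\theta^\circ$ depend on $s$, and there are at most $e^{q/2}$ requests. All the answers are therefore admissible under $P_s$, except for a fraction $e^{-q/2}$ of the vectors $s$.

The average of $\varrho(\theta^\circ)$ over $s$ is zero, and $1-\varrho\le2$. By Lemma 3.2, the error averaged over $s$ is at least $\underline R(1-2e^{-q/2})$. Averaging over the internal randomness completes the proof. ∎

### 3.3 Polynomial-Time Estimators

Let $Q$ be a law on $\{-1,1\}^K$ and let $s\in\{-1,1\}^N$. A *planted clause* consists of $K$ distinct uniform indices $\iota_l$ and the signs $\sigma_l=u_ls_{\iota_l}$, where $u\sim Q$ is independent of the indices. A *null clause* has uniform signs instead.

**Assumption 3.1 (Planted Clauses).** *Let $Q$ be pairwise uniform with full support, and let $\alpha<3/2$. No randomized polynomial-time test based on $O(N^\alpha)$ independent clauses is, for all large $N$, correct with probability at least $2/3$ both under the null and under every $s$.*

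This is a special case of Conjecture 1.5 of Feldman, Perkins and Vempala (2015). Pairwise uniformity means that their complexity parameter is at least three. Full support supplies the uniform noise that they require in order to exclude Gaussian elimination. The conjecture is unproved.

**Theorem 3.3 (Lower Bound for Polynomial Time).** *Suppose that Assumption 3.1 holds and $1<\alpha<3/2$. Then every polynomial-time estimator has risk at least $\underline R$.*

**Proof.** The law $Q=Q_1\otimes\dots\otimes Q_J$ is pairwise uniform and has full support. Given a clause of length $kJ$, draw $Y=B_j$ from its marginal law and keep the $j$-th block of the clause. This turns a planted clause into a draw of $(\iota,\sigma,Y)$ from $P_s$, and a null clause into a draw from $P_\circ$.

Suppose that a polynomial-time estimator has risk below $\underline R$. By Lemma 3.2, there is a constant $c>0$ with $E_s\varrho(\hat\theta)\ge2c$ for every $s$ and all large $N$. Hence $P_s(\varrho(\hat\theta)\ge c)\ge c$. Run the estimator on $\lceil2/c\rceil$ independent samples of size $n$. Under $P_s$, at least one output has $\varrho\ge c$ with probability at least $1-e^{-2}>2/3$.

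The law $\nu$ is not uniform, since it gives the event $S=0$ half of its uniform probability. Thus $\kappa=\int\prod_{l\in T}u_l\,d\nu\ne0$ for some nonempty $T$. For each output, average the statistic
$$\prod_{l\in T}\sigma_l\,\hat s(\hat\theta)_{\iota_l}\in[-1,1]$$
over $N$ fresh draws. Given the output, its mean is $\kappa\varrho^{|T|}+O(1/N)$ under $P_s$ and zero under $P_\circ$.

Declare the clauses planted if some average exceeds $N^{-1/4}$ in absolute value. By Chebyshev's inequality, this test is correct with probability at least $2/3$ in every case when $N$ is large. It uses $O(N^\alpha)$ clauses, which contradicts Assumption 3.1. ∎

Theorems 3.2 and 3.3 also restrict set estimators. Suppose that a procedure covered by either theorem reports a subset of $\Theta$ together with one of its points, and that the subset contains $\theta_0$ with probability tending to one uniformly. The error of the reported point is at most the diameter of the set whenever the set contains $\theta_0$. The worst-case expected diameter, in the $L^2$ distance between fitted values, therefore has upper limit at least $\underline R$.

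## 4 Sharpness of the Thresholds

### 4.1 Cubic Instruments

For each bracket define two moment functions,
$$h_j^+(Y)=1\big[Y\subset[0,t_j]\big]-\tau,\qquad h_j^-(Y)=\tau-1\big[Y\subset[0,t_{j-1}]\big].$$
Let $W_j(t)=(t-t_{j-1})(t_j-t)=\delta^2/4-(t-m_j)^2$, and define two cubic instruments,
$$\varphi_j^+(t)=(t-t_{j-1})W_j(t),\qquad\varphi_j^-(t)=(t_j-t)W_j(t).$$
Each $\varphi_j^\pm(g)$ is a square times a factor with the sign of $E[h_j^\pm\mid x]$. Reweighting sign restrictions by squared polynomials is also used for halfspaces by Diakonikolas et al. (2020). The useful feature here is that the cubic terms cancel:
$$\varphi_j^++\varphi_j^-=\delta W_j.$$

Let $\eta=1/\lceil\log p\rceil$. A *forecast* $f$ consists of probabilities $\pi_1,\dots,\pi_J$ summing to one and weights $\omega_j^\pm\in[0,\pi_j]$. Its prediction and its residuals are
$$m(f)=\sum_j\pi_jm_j,\qquad r_j^\pm(f,Y)=\omega_j^\pm\big(h_j^\pm(Y)+\eta\big)-\eta\pi_j.$$
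Forecasts form a polytope. The residuals are linear in $f$ and lie in $[-1,1]$.

**Lemma 4.1 (Cubic Inequality).** *Under Assumption 2.1, for every $x$ and every forecast $f$,*
$$\big(m(f)-g\big)^2\le\frac{\delta^2}4+\frac{\eta}{2\lambda\delta}+\frac1{\eta\delta}\sum_{j,\pm}\varphi_j^\pm(g)\,E\big[r_j^\pm(f,Y)\mid x\big].$$

**Proof.** The density bound gives $(F(t\mid x)-\tau)(t-g)\ge\lambda(t-g)^2$ for $t\in[0,1]$. Apply this at $t_j$ and multiply by $(g-t_{j-1})^2$. Apply it also at $t_{j-1}$ and multiply by $(t_j-g)^2$. The results are
$$\varphi_j^\pm(g)\,E[h_j^\pm\mid x]\ge\lambda W_j(g)^2.$$
Since $|\varphi_j^\pm(g)|\le|W_j(g)|$,
$$\varphi_j^\pm(g)\big(E[h_j^\pm\mid x]+\eta\big)\ge\lambda W_j(g)^2-\eta|W_j(g)|\ge-\frac{\eta^2}{4\lambda}.$$
Multiply by $\omega_j^\pm$, subtract $\eta\pi_j\varphi_j^\pm(g)$, and sum. As the weights $\omega_j^\pm$ total at most two,
$$\sum_{j,\pm}\varphi_j^\pm(g)\,E[r_j^\pm\mid x]\ge-\frac{\eta^2}{2\lambda}+\eta\delta\Big(\sum_j\pi_j(g-m_j)^2-\frac{\delta^2}4\Big).$$
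Jensen's inequality completes the proof. ∎

It thus suffices to make the residuals nearly orthogonal to cubic functions of the index. The next lemma does this in any one prescribed direction.

**Lemma 4.2 (Choice of Forecast).** *For any real numbers $z_j^\pm$, there is a forecast $f$ such that $\sum_{j,\pm}z_j^\pm r_j^\pm(f,Y)\le0$ for every bracket $Y$. It can be found by linear programming.*

**Proof.** By the minimax theorem, it suffices to find, for each law of $Y$, a forecast whose residuals all have mean zero. Let $j$ be the first index with $Eh_j^+\ge0$. Then $Eh_j^-\ge0$ as well. Take $\pi_j=1$ and $\omega_j^\pm=\eta/(Eh_j^\pm+\eta)$, and set all other entries to zero. ∎

### 4.2 The Estimator

To control all cubic directions at once we need the following lemma, which is proved in Appendix A.

**Lemma 4.3 (Relaxation).** *Let $p\ge3$ and $\zeta=p^{3/2}(\log p)/n\le1$. For any list $\mathcal T$ of triples $(a_i,b_i,c_i)\in\{1,\dots,p\}^3$, $i\le n$, there is a convex function $\Phi_{\mathcal T}$ on $\mathbb R^n$ such that*
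$$\max_{\beta^1,\beta^2,\beta^3\in[-1,1]^p}\sum_ir_i\beta^1_{a_i}\beta^2_{b_i}\beta^3_{c_i}\le\Phi_{\mathcal T}(r)\le\|r\|_1,\qquad E\Phi_{\mathcal T}(\epsilon)\le Cn\zeta^{1/4}.$$
*On $[-1,1]^n$ it is computable in polynomial time to any inverse polynomial accuracy.*

**Theorem 4.1 (Sharpness).** *Under Assumption 2.1, risk $\delta/2$ is attained*

1. *by an estimator, if $\alpha>1$;*
2. *by a polynomial-time estimator, if $\alpha>3/2$;*
3. *by a moment procedure, if $\alpha>3$.*

**Proof.** Part 3 is proved in Appendix B. For parts 1 and 2, condition on $x_1,\dots,x_n$ and write $g_i=x_i'\theta_0$. Suppose for the moment that a convex function $\Phi$, depending only on the covariates, satisfies
$$\sum_ir_i\varphi_j^\pm(g_i)\le\Phi(r),\qquad|\Phi(r)|\le Cn,\qquad E\Phi(\epsilon)\le Cnp^{-c}\tag{4.1}$$
for all $r\in[-1,1]^n$, all $(j,\pm)$, and some fixed $c>0$.

*Step 1: sequential forecasts.* Define
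$$V_i(r_1,\dots,r_i)=E\,\Phi(r_1,\dots,r_i,\epsilon_{i+1},\dots,\epsilon_n).$$
We choose forecasts $f_1,\dots,f_n$ in order and write $r_{ij}^\pm=r_j^\pm(f_i,Y_i)$. At stage $i$, let $r_{<i,j}^\pm$ be the earlier residuals of type $(j,\pm)$, and put
$$\bar z_{ij}^\pm=\tfrac12\big[V_i(r_{<i,j}^\pm,1)-V_i(r_{<i,j}^\pm,-1)\big].$$
An average of $O(n^4)$ simulated values gives $z_{ij}^\pm$ with $E|z_{ij}^\pm-\bar z_{ij}^\pm|\le1/n$. Choose $f_i$ by Lemma 4.2 with these numbers, without using $Y_i$.

The function $V_i$ is convex in its last argument, and $V_{i-1}$ is its average at $\pm1$. Hence
$$V_i(r_{<i,j}^\pm,r_{ij}^\pm)\le V_{i-1}(r_{<i,j}^\pm)+\bar z_{ij}^\pm r_{ij}^\pm.$$
Sum over $i$ and $(j,\pm)$, and use $\sum_{j,\pm}z_{ij}^\pm r_{ij}^\pm\le0$. This gives
$$E\sum_{j,\pm}\Phi(r_{1j}^\pm,\dots,r_{nj}^\pm)\le2J\big(E\Phi(\epsilon)+1\big).$$
Given the covariates, $f_i$ is independent of $Y_i$. Lemma 4.1 and (4.1) therefore yield
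$$E\,\frac1n\sum_i\big(m(f_i)-g_i\big)^2\le\frac{\delta^2}4+\frac\eta{2\lambda\delta}+\frac{2(E\Phi(\epsilon)+1)}{\eta\delta^2n}=\frac{\delta^2}4+o(1).$$

*Step 2: projection.* Let $\hat\theta$ minimize $\sum_i(x_i'\theta-m(f_i))^2$ over $\Theta$. This convex quadratic program projects the predictions onto a convex set containing $(g_i)_{i\le n}$, so it does not increase their distance from that vector. Applying (2.2) to $(x'\theta-g)^2$ gives $E\,D(\hat\theta)^2\le\delta^2/4+o(1)$, uniformly over the model.

*Step 3: a function $\Phi$ for part 1.* Let $\Theta'$ consist of the $\theta\in\Theta$ with $x_i'\theta\in[0,1]$ for all $i$. Put
$$\Phi(r)=\sum_{j,\pm}\max_{\theta\in\Theta'}\sum_ir_i\varphi_j^\pm(x_i'\theta).$$
Each maximum is nonnegative, as the choice $\theta=t_je_1$ shows. Each $\varphi_j^\pm$ is bounded by one and 3-Lipschitz on $[0,1]$. Contraction gives $E\Phi(\epsilon)\le6JL\sqrt{pn}$, so (4.1) holds when $\alpha>1$.

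*Step 4: a function $\Phi$ for part 2.* For each $i$, draw $a_i,b_i,c_i$ independently, choosing coordinate $a$ with probability $|x_{ia}|/\|x_i\|_1$. Let $\mathcal T$ be the resulting list, and put
$$\chi_i=\operatorname{sign}(x_{ia_i}x_{ib_i}x_{ic_i})\big(\|x_i\|_1/L\big)^3\in[-1,1].$$
The instrument $\varphi_j^\pm(g_i)$ is a product of three linear forms in $x_i$, with coefficients in $[-2,2]$ that do not depend on $i$. Thus
$$\varphi_j^\pm(g_i)=8L^3E_{\mathcal T}\big[\chi_i\beta^1_{a_i}\beta^2_{b_i}\beta^3_{c_i}\big]$$
for some $\beta^1,\beta^2,\beta^3\in[-1,1]^p$. Define
$$\Phi(r)=8L^3E_{\mathcal T}\,\Phi_{\mathcal T}(\chi_1r_1,\dots,\chi_nr_n).$$
Lemma 4.3 gives the first two parts of (4.1). For fixed $\mathcal T$, the expectation of $\Phi_{\mathcal T}(\chi_1\epsilon_1,\dots,\chi_n\epsilon_n)$ is convex in $\chi$ and constant on the vertices of $[-1,1]^n$. Hence $E\Phi(\epsilon)\le Cn\zeta^{1/4}$, which gives the third part when $\alpha>3/2$.

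The simulations in Step 1 draw $\mathcal T$ together with the signs, and each takes polynomial time. ∎

Theorems 2.1, 2.2, 3.2, 3.3 and 4.1, with Appendix B, establish the table in the introduction. The estimator in part 2 uses individual observations, so it is not subject to Theorem 3.2. Feldman, Perkins and Vempala (2015) find the same difference between samples and moments for planted clauses.

## 5 Summary

In the model of Assumption 2.1, the data determine the conditional quantile to within half a bracket in root mean square, while the set of best linear predictors can err by the square root of the bracket width. This loss is unavoidable for moment procedures when $\alpha<3$. Under Assumption 3.1, it is unavoidable in polynomial time when $\alpha<3/2$. Above each threshold, cubic instruments recover the exact limit $\delta/2$.

These are worst-case statements. The example heaps a fixed share of the outcomes in three brackets, so its density is of order $1/\delta$ there. We claim no lower bound of order $\sqrt\delta$ for densities bounded above uniformly in $\delta$, and we do not determine the risks at the two threshold exponents. The polynomial-time estimator serves to locate the threshold and has not been designed for practical speed.

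## Appendix

### A Proof of Lemma 4.3

The split into frequent and infrequent pairs follows Abascal, Guruswami and Kothari (2021). The Cauchy–Schwarz step is as in Barak and Moitra (2016), and the diagonal rescaling is from Hsieh, Kothari and Mohanty (2023). We give a proof because we need a convex function of real weights $r$.

Let $\mathcal X$ be the set of positive semidefinite matrices, of the relevant size, with diagonal entries at most one. Write $\operatorname{sdp}(A)=\max_{X\in\mathcal X}\langle A,X\rangle$.

**Lemma A.1.** *Let $A_i$ be $q\times q$ matrices whose absolute row and column sums are at most $m$. Suppose that the absolute entries of all the $A_i$ total at most $M$. Then*
$$E\operatorname{sdp}\Big(\sum_i\epsilon_iA_i\Big)\le3\sqrt{qmM\log(2q)}.$$

**Proof.** Replacing $A_i$ by $(A_i+A_i')/2$, we may assume symmetry. Let $\Gamma_i$ be the diagonal matrix of absolute row sums of $A_i$. The Cauchy–Schwarz inequality gives $A_i^2\preceq m\Gamma_i$.

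Put $\Gamma=\sum_i\Gamma_i+(M/q)I$ and $\tilde A_i=\Gamma^{-1/2}A_i\Gamma^{-1/2}$. Then $\operatorname{tr}\Gamma\le2M$. Since $\Gamma^{-1}\preceq(q/M)I$, we also have $\sum_i\tilde A_i^2\preceq(qm/M)I$. For $X\in\mathcal X$,
$$\Big\langle\sum_i\epsilon_iA_i,X\Big\rangle\le\Big\|\sum_i\epsilon_i\tilde A_i\Big\|\operatorname{tr}(\Gamma X)\le2M\Big\|\sum_i\epsilon_i\tilde A_i\Big\|.$$
The matrix Khintchine inequality states that $E\|\sum_i\epsilon_i\tilde A_i\|\le(2\|\sum_i\tilde A_i^2\|\log(2q))^{1/2}$ (Tropp, 2015, Theorem 4.1.1). The claim follows. ∎

**Proof of Lemma 4.3.** Let $m=n/p^{3/2}$. Let $H_1$ contain those $i$ for which the value $(a_i,b_i)$ occurs more than $m$ times in the list. Let $H_2$ contain the remaining $i$ for which $(a_i,c_i)$ occurs more than $m$ times, and let $H_0$ contain the rest. We construct a function for each part and put $\Phi_{\mathcal T}=\Phi_0+\Phi_1+\Phi_2$.

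*Frequent pairs.* There are at most $p^{3/2}$ frequent pairs $(a,b)$. Index $X$ by these pairs and by $\{1,\dots,p\}$, and define
$$\Phi_1(r)=\max_{X\in\mathcal X}\sum_{i\in H_1}r_iX_{(a_i,b_i),c_i}.$$
The choice $X=vv'$, with $v_{(a,b)}=\beta^1_a\beta^2_b$ and $v_c=\beta^3_c$, shows that $\Phi_1$ dominates the trilinear form on $H_1$. Apply Lemma A.1 with $q\le2p^{3/2}$, row and column sums at most one, and $M=n$. It gives $E\Phi_1(\epsilon)\le Cn\sqrt\zeta$. Define $\Phi_2$ in the same way, with $b$ and $c$ exchanged.

*Infrequent pairs.* Split $H_0$ into at most $2p$ groups $G$, each with a common value of $a_i$ and at most $d=\lceil n/p\rceil$ members. Index $X$ by $\{1,\dots,p\}^2$. For each group, define a symmetric matrix $Z^G$ with unit diagonal and
$$Z^G_{ij}=X_{(b_i,c_j),(b_j,c_i)}\qquad(i,j\in G,\ i\ne j).$$
Put
$$\Phi_0(r)=\max\Big\{\sum_{i\in H_0}r_i\xi_i:\ X\in\mathcal X,\ \ \xi_G\xi_G'\preceq Z^G\text{ for all }G\Big\}.$$
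The vector $\xi_i=\beta^1_{a_i}\beta^2_{b_i}\beta^3_{c_i}$ is feasible. To see this, take $X=vv'$ with $v_{(b,c)}=\beta^2_b\beta^3_c$. Then $Z^G$ is the outer product of $(\beta^2_{b_i}\beta^3_{c_i})_{i\in G}$ with itself, plus a nonnegative diagonal matrix.

By the Cauchy–Schwarz inequality over the groups,
$$\Phi_0(\epsilon)^2\le2p\big(n+\operatorname{sdp}(A)\big),\qquad A=\sum_G\ \sum_{i\ne j\in G}\epsilon_i\epsilon_j\,e_{(b_i,c_j)}e_{(b_j,c_i)}'.$$
Let $T$ be a uniform random subset of $H_0$. For $i\in T$, lying in the group $G$, put
$$A_i=\sum_{j\in G\setminus T}\epsilon_j\,e_{(b_i,c_j)}e_{(b_j,c_i)}'.$$
Then $A=4E_T\sum_{i\in T}\epsilon_iA_i$. Within a group, each value of $b_j$ and each value of $c_j$ occurs at most $m$ times. The absolute row and column sums of $A_i$ are therefore at most $m$.

Apply Jensen's inequality, and then Lemma A.1 conditionally on $T$ and the signs outside $T$, with $M=nd$. This gives
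$$E\operatorname{sdp}(A)\le12\sqrt{p^2\,m\,nd\log(2p^2)}\le C\frac{n^2}{p}\sqrt\zeta.$$
As $p/n\le\sqrt\zeta$, we obtain $E\Phi_0(\epsilon)^2\le Cn^2\sqrt\zeta$, and hence $E\Phi_0(\epsilon)\le Cn\zeta^{1/4}$.

All three functions are maxima of linear forms with coefficients in $[-1,1]$, on disjoint sets of coordinates. Their sum is therefore convex and at most $\|r\|_1$. Each is the value of a semidefinite program of polynomial size. The feasible sets are bounded and contain a ball of inverse polynomial radius around $X=I/2$, $\xi=0$. The values can thus be approximated in polynomial time. ∎

### B Upper Bounds for Moment Procedures

We use a device of Feldman, Guzmán and Vempala (2017). Suppose that $\psi(x,Y)\in\mathbb R^q$ satisfies $\|\psi\|_1\le K$. Pad it with zeros so that $q$ is a power of two, and let $H$ be a Hadamard matrix of order $q$. The coordinates of $H\psi/K$ are admissible requests, and $H/\sqrt q$ is orthogonal. These requests therefore determine $E\psi$ to within $Kn^{-1/2}$ in Euclidean norm.

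**Risk at most $\overline R$ when $\alpha>1$.** The midpoint check risk has a subgradient that is the mean of a vector with $\ell_1$ norm at most $L$. Run $n$ steps of projected subgradient descent on $\Theta$, which has diameter $2\sqrt p$. Each subgradient is known to within $Ln^{-1/2}$, so the average iterate $\hat\theta$ minimizes the midpoint risk to within $O(\sqrt{p/n})$. In the notation of Theorem 2.2, it follows that $E\ell_{\hat\theta}(x,y^*)\le\delta+o(1)$. Inequality (2.3) gives the claim.

**Proof of Theorem 4.1, part 3.** Let $K=2JL^3$ and $\varepsilon=Kn^{-1/2}$. We maintain an array $A_t$, with one tensor $A_{t,j}^\pm\in\mathbb R^{p\times p\times p}$ for each $(j,\pm)$, starting from $A_0=0$.

In round $t\le n$, let $f_t(x)$ be the forecast of least norm that satisfies Lemma 4.2 for $z_j^\pm=\langle A_{t-1,j}^\pm,x^{\otimes3}\rangle$. Estimate
$$v_t=\Big(E\big[r_j^\pm(f_t(x),Y)\,x^{\otimes3}\big]\Big)_{j,\pm}$$
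to within $\varepsilon$, and add the estimate to $A_{t-1}$ to obtain $A_t$.

Since $\langle A_{t-1},v_t\rangle\le0$ and $\|v_t\|_2\le K$,
$$\|A_t\|_2\le\big(\|A_{t-1}\|_2^2+K^2\big)^{1/2}+\varepsilon.$$
Induction gives $\|A_t\|_2\le K\sqrt t+t\varepsilon$, and hence $\|n^{-1}\sum_tv_t\|_2\le3\varepsilon$.

Each $\varphi_j^\pm(g)$ is the inner product of $x^{\otimes3}$ with a fixed tensor of Euclidean norm at most $8p^{3/2}$. Let $\bar m(x)=n^{-1}\sum_tm(f_t(x))$. Averaging Lemma 4.1 over $t$ and $x$ gives
$$E\big(\bar m(x)-g\big)^2\le\frac{\delta^2}4+O\Big(\eta+\eta^{-1}\sqrt{p^3/n}\Big)=\frac{\delta^2}4+o(1).$$

Finally, estimate $E[xx']$ and $E[x\bar m(x)]$ by the same device. This determines $E(x'\theta-\bar m(x))^2$, up to an additive constant, to within $O(p/\sqrt n)=o(1)$ uniformly on $\Theta$. Let $\hat\theta$ minimize the estimated objective. Then $x'\hat\theta$ is within $o(1)$ in $L^2$ of the projection of $\bar m$ onto the convex set $\{x'\theta:\theta\in\Theta\}$. That set contains $g$, so $D(\hat\theta)\le\delta/2+o(1)$. ∎
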